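\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathscr R}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Least-norm solutions of three fundamental linear inequalities in the L\"owner partial ordering, and the joint inertias of two linear matrix functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Tian solved the matrix inequalities $AXB\succcurlyeq C$, $AXA^*\succcurlyeq C$ and $AX+(AX)^*\succcurlyeq C$ by generalized inverses. We decide their solvability under a prescribed bound $\|X\|\le\gamma$, for bounded Hilbert space operators with arbitrary ranges. The first is solvable exactly when $C\preccurlyeq\gamma(AA^*\#B^*B)$, where $\#$ is the geometric mean. For the third we prove, more generally, that
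$$
\min_{\|X\|\le\gamma}i_-[\,AXB+(AXB)^*-C\,]=\sup_{t>0}\,i_-[\,\gamma(tAA^*+t^{-1}B^*B)-C\,].
$$
The proof rests on a theorem for two matrix functions $A_jXB_j+(A_jXB_j)^*-C_j$ with unrelated coefficients. It shows that the pairs of lower bounds on their positive indices that one $X$ can meet are the integer points of an explicit polygon. For matrices we also find the exact range of each eigenvalue of such a function on a ball, and the infimum of each singular value of $X$ over the solutions of a feasible inequality $AXB+(AXB)^*\succcurlyeq C$.

\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\C^{m\times n}$ is the space of complex $m\times n$ matrices, and $\C^m_{\rm H}$ that of Hermitian matrices of order $m$.
\item[] An \emph{operator} is a bounded linear map between complex Hilbert spaces, and $\|\cdot\|$ is the operator norm.
\item[] $A^*$, $\R(A)$, $\ker A$ and $r(A)$ are the adjoint, range, kernel and rank of $A$. For a matrix, $A^\dag$ is the Moore--Penrose inverse, $E_A=I-AA^\dag$ and $F_A=I-A^\dag A$.
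\item[] $H\succcurlyeq K$ means that $H-K$ is self-adjoint and positive semi-definite. We write $H\succ K$ if $H-K$ is also invertible.
\item[] $H|_S$ is the restriction of the quadratic form of $H=H^*$ to a subspace $S$.
\item[] $i_+(H)$ and $i_-(H)$, with values in $\{0,1,\dots,\infty\}$, are the suprema of the dimensions of subspaces on which this form is positive and negative definite. In finite dimension, $\nu(H)$ is the number of nonnegative eigenvalues.
\item[] Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order.
\end{enumerate}
In operator statements the data are $A:\mathcal K\to\mathcal H$, $B:\mathcal H\to\mathcal L$ and $C=C^*:\mathcal H\to\mathcal H$, and the unknown is $X:\mathcal L\to\mathcal K$. In the \emph{matrix case}, $\mathcal H=\C^m$, $\mathcal K=\C^p$ and $\mathcal L=\C^q$.

Tian \cite[Theorems 3.1, 4.1, 5.1]{T} gave feasibility criteria and general solutions for the matrix inequalities
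\begin{equation}\label{three}
AXB\succcurlyeq C,\qquad AXA^*\succcurlyeq C,\qquad AX+(AX)^*\succcurlyeq C
\end{equation}
and their strict versions. With $M_0=[\,E_A,\,F_B\,]$, the first is feasible if and only if
\begin{equation}\label{tian}
M_0^*CM_0\preccurlyeq0\quad\text{and}\quad\R(M_0^*CM_0)=\R(M_0^*C).
\end{equation}
This criterion involves $A$ and $B$ only through their kernels and those of their adjoints. It does not say how large a solution must be, and it fails for operators whose ranges are not closed (Example \ref{ex3}). The third inequality is the case $B=I$ of $\phi(X)\succcurlyeq0$, where
\begin{equation}\label{phi}
\phi(X)=AXB+(AXB)^*-C.
\end{equation}
We study two questions.

\medskip
\noindent{\bf Problem.} (i) For arbitrary operators, when do the inequalities (\ref{three}) have a solution with $\|X\|\le\gamma$, and what is the least negative index attainable on that ball? (ii) Which positive indices can two matrix functions of the form (\ref{phi}) reach at the same $X$?
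\medskip

Much is known about one unconstrained matrix function (\ref{phi}). Feasibility of $\phi(X)\succ0$ is decided by the projection lemma \cite{GA,IS}. The inequality $\phi(X)\succcurlyeq0$ was studied by Tian and von Rosen \cite{TV}, and a non-strict projection lemma for arbitrary matrices was proved by Meijer et al.\ \cite{Me}. Liu and Tian \cite{LT} found the extremal inertias of $\phi$.

Less is known with a second constraint. Petersen's lemma \cite{Pe} decides whether $\phi$ is definite at \emph{every} point of a ball. Pairs of inequalities with the same coefficients are treated in \cite[Corollary 3.10, Theorem 5.8]{T}. Malamud \cite{Ma} described the intersection of two operator balls with equal radii, and Li and Sze \cite{LS} found common solutions of certain pairs of quadratic matrix equations. We know of no published answer to (ii), or to the question on the negative index of $\phi$ in (i).

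Section 2 contains the lemmas. Section 3 answers (i) for the first two inequalities and gives an explicit least-norm solution. That part is a short application of the geometric mean of Pusz--Woronowicz \cite{PW} and Ando \cite{An}. Section 4 contains the central result, Theorem \ref{pair}, which answers (ii) with no rank or genericity assumption. Section 5 uses it to answer (i) for $\phi$. The resulting formula has a quantitative non-strict projection lemma and Petersen's lemma as its two extreme cases, and it leads to a formula for the singular values of solutions. Section 6 states the limits of these results.

\section{Preliminaries}

We first recall standard facts on operators and on inertias.

\begin{lemma}\label{op}
The following hold for operators.
\begin{enumerate}
\item[\rm(a)] {\rm\cite{Do}} $FF^*\preccurlyeq GG^*$ if and only if $F=GW$ with $\|W\|\le1$. Also, $FF^*\preccurlyeq\gamma GG^*$ for some $\gamma$ if and only if $\R(F)\subseteq\R(G)$.
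\item[\rm(b)] {\rm\cite[Chapter XVI]{FF}} $\begin{bmatrix}AA^*&H\\H^*&B^*B\end{bmatrix}\succcurlyeq0$ if and only if $H=AXB$ with $\|X\|\le1$.
\item[\rm(c)] {\rm\cite{PW,An}} For $P,Q\succcurlyeq0$ there is a greatest $H\succcurlyeq0$ with $\begin{bmatrix}P&H\\H&Q\end{bmatrix}\succcurlyeq0$. It is denoted by $P\#Q$, and it equals $P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$ when $P\succ0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{in}
Let $H\in\C^m_{\rm H}$ and let $S\subseteq\C^m$ be a subspace.
\begin{enumerate}
\item[\rm(a)] $i_+(H)-\operatorname{codim}S\le i_+(H|_S)\le i_+(H)$. If $H|_S\succ0$, then $S$ lies in a subspace of dimension $i_+(H)$ with the same property.
\item[\rm(b)] If $H|_S$ is nondegenerate, then $\C^m$ is the direct sum of $S$ and its $H$-orthogonal complement, and the inertias of the two restrictions add up to that of $H$.
\item[\rm(c)] For any matrix $K$ with $m$ columns,
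$$i_+\begin{bmatrix}-H&K^*\\K&0\end{bmatrix}=r(K)+i_-(H|_{\ker K})=m-\nu(H|_{\ker K}).$$
\item[\rm(d)] If a continuous Hermitian family satisfies $i_+(H(s))\ge d$ on $[0,1]$, then so does every Hermitian family that is uniformly close enough to it.
\end{enumerate}
\end{lemma}

Our main tool is the following theorem on higher rank numerical ranges; see also \cite{Wo}.

\begin{lemma}[{\cite[Theorem 3.1]{LS}}]\label{LS}
Let $H_1,H_2\in\C^n_{\rm H}$. If $\nu(aH_1+bH_2)\ge d$ for all real $(a,b)\ne(0,0)$, then both forms vanish identically on a common subspace of dimension $d$.
\end{lemma}

\begin{lemma}\label{pencil}
Let $H_1,H_2\in\C^n_{\rm H}$. If $i_+(sH_1+(1-s)H_2)\ge d$ for all $s\in[0,1]$, then $H_1$ and $H_2$ are positive definite on a common subspace of dimension $d$.
\end{lemma}

\pf By Lemma \ref{in}(d), the hypothesis holds for $H_j'=H_j-\varepsilon I$ with some $\varepsilon>0$. Put
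$$\widetilde H_1=H_1'\oplus(-I_d)\oplus0_d,\qquad\widetilde H_2=H_2'\oplus0_d\oplus(-I_d).$$
If $a,b>0$, the first summand of $a\widetilde H_1+b\widetilde H_2$ has at least $d$ positive eigenvalues. Otherwise the second or third summand is positive semi-definite. Lemma \ref{LS} therefore gives a $d$-dimensional space of triples $(x,y,z)$ with $x^*H_1'x=\|y\|^2$ and $x^*H_2'x=\|z\|^2$. Here $x=0$ forces $y=z=0$. So the components $x$ fill a $d$-dimensional space, and $H_j\succcurlyeq\varepsilon I$ on it. \qed

The next lemma gives each form its own subspace and makes the two subspaces orthogonal.

\begin{lemma}\label{orth}
Let $H_1,H_2\in\C^n_{\rm H}$. Let the integers $e_1,e_2$ satisfy $0\le e_j\le i_+(H_j)$, $e_1+e_2\le n$ and
$$i_+\begin{bmatrix}H_1&tI\\tI&H_2\end{bmatrix}\ge e_1+e_2\quad\text{for all }t>0.$$
Then there are subspaces $S_1\perp S_2$ with $\dim S_j=e_j$ and $H_j|_{S_j}\succ0$.
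\end{lemma}

\pf The matrix $\begin{bmatrix}sH_1&(1-s)I\\(1-s)I&sH_2\end{bmatrix}$ has at least $e_1+e_2$ positive eigenvalues for every $s\in[0,1]$, including the endpoints. By Lemma \ref{in}(d) we may replace $H_2$ by $H_2-\delta I$ for small $\delta>0$, and so assume that $H_2$ is nonsingular.

Put $d=\max\{0,\,e_1+e_2-i_+(H_2)\}$, so that $d\le e_1$. A Schur complement gives $i_+(H_1-t^2H_2^{-1})\ge d$ for $t>0$. Moreover $i_+(H_1)\ge d$ and $i_+(-H_2^{-1})=n-i_+(H_2)\ge d$. By Lemma \ref{pencil} there is a $d$-dimensional subspace $S$ with $H_1|_S\succ0$ and $H_2^{-1}|_S\prec0$. Enlarge it to a subspace $S_1$ of dimension $e_1$ with $H_1|_{S_1}\succ0$.

The form $H_2$ is negative definite on $H_2^{-1}S$, whose $H_2$-orthogonal complement is $S^\perp$. Hence $i_+(H_2|_{S^\perp})=i_+(H_2)$. Since $S_1^\perp$ has codimension $e_1-d$ in $S^\perp$,
$$i_+(H_2|_{S_1^\perp})\ge i_+(H_2)-e_1+d\ge e_2.$$
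So $S_2$ can be chosen inside $S_1^\perp$. \qed

\section{Least-norm solutions of $AXB\succcurlyeq C$ and $AXA^*\succcurlyeq C$}

Let $R=(AA^*+B^*B)^{1/2}$, and let $\Pi$ be the orthogonal projection onto $\overline{\R(R)}$. Since $\|A^*x\|^2+\|Bx\|^2=\|Rx\|^2$, there are unique contractions $V_1,V_2$ that vanish on $\ker R$ and satisfy $A^*=V_1R$ and $B=V_2R$. They obey $V_1^*V_1+V_2^*V_2=\Pi$. Take the polar decompositions $V_1=U_1S$ and $V_2=U_2T$, and put
\begin{equation}\label{X0}
X_0=U_1U_2^*,\qquad G=AA^*\#B^*B.
\end{equation}
This is the construction that underlies the functional calculus of \cite{PW}.

\begin{theorem}\label{first}
Let $A$, $B$ and $C=C^*$ be operators, and let $\gamma\ge0$. Define
$$\mathcal S_\gamma=\{X:\ \|X\|\le\gamma,\ AXB=(AXB)^*\}.$$
\begin{enumerate}
\item[\rm(a)] $\|X_0\|\le1$, $AX_0B=G$, and $AXB\preccurlyeq\gamma G$ for all $X\in\mathcal S_\gamma$.
\item[\rm(b)] $\displaystyle\min_{X\in\mathcal S_\gamma}i_-(AXB-C)=i_-(\gamma G-C)$ and $\displaystyle\max_{X\in\mathcal S_\gamma}i_+(AXB-C)=i_+(\gamma G-C)$.
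\item[\rm(c)] $AXB\succcurlyeq C$ $(\succ C)$ has a solution with $\|X\|\le\gamma$ if and only if $\gamma G\succcurlyeq C$ $(\succ C)$. In that case $\gamma X_0$ is a solution.
\end{enumerate}
Thus $AXB\succcurlyeq C$ is feasible if and only if $C\preccurlyeq\gamma G$ for some $\gamma\ge0$. The least such $\gamma$ is the least norm of a solution.
\end{theorem}

\pf The operators $S$ and $T$ vanish on $\ker R$ and satisfy $S^2+T^2=\Pi$, so they commute. Hence
$$AX_0B=RSU_1^*U_1U_2^*U_2TR=RSTR\succcurlyeq0.$$
Let $X\in\mathcal S_\gamma$ and $K=SU_1^*XU_2T$. Then $AXB=RKR$ and $K=\Pi K\Pi$, so $K=K^*$. For $\varepsilon>0$ put $S_\varepsilon=S+\varepsilon I$ and $T_\varepsilon=T+\varepsilon I$. The operator $S_\varepsilon^{-1}KT_\varepsilon^{-1}$ has norm at most $\gamma$. It is similar to the self-adjoint operator $(S_\varepsilon T_\varepsilon)^{-1/2}K(S_\varepsilon T_\varepsilon)^{-1/2}$, whose spectrum therefore lies in $[-\gamma,\gamma]$. Thus $K\preccurlyeq\gamma S_\varepsilon T_\varepsilon$, and letting $\varepsilon\to0$ gives $AXB\preccurlyeq\gamma RSTR$.

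So $RSTR$ is the greatest value of $AXB$ on $\mathcal S_1$. By Lemma \ref{op}(b) and (c), it equals $G$. This proves (a), and (b) and (c) follow by monotonicity. \qed

For $B=A^*$ we have $G=AA^*$. So $AXA^*\succcurlyeq C$ has a self-adjoint solution of norm at most $\gamma$ exactly when $C\preccurlyeq\gamma AA^*$. Two further cases can be compared directly with \cite{T}.

\begin{corollary}\label{cor3}
Let $G$ be as in {\rm(\ref{X0})}.
\begin{enumerate}
\item[\rm(a)] For operators, $AXB\succcurlyeq FF^*$ is feasible if and only if $\R(F)\subseteq\R(G^{1/2})$.
\item[\rm(b)] In the matrix case, assume {\rm(\ref{tian})} and put $\widehat C=C-CM_0(M_0^*CM_0)^\dag M_0^*C$. Then the least norm of a solution of $AXB\succcurlyeq C$ is
$$\max\bigl\{0,\ \lambda_1\bigl((G^\dag)^{1/2}\,\widehat C\,(G^\dag)^{1/2}\bigr)\bigr\}.$$
\end{enumerate}
\end{corollary}

\pf Part (a) follows from Theorem \ref{first} and Lemma \ref{op}(a). For (b), we use \cite[Theorem 3.1(a)]{T}, by which $\widehat C$ is the least value of $AXB$ on the solution set. Since $\gamma G=A(\gamma X_0)B$, it follows that $\gamma G\succcurlyeq C$ if and only if $\gamma G\succcurlyeq\widehat C$. Theorem \ref{first}(a) also gives $\pm\widehat C\preccurlyeq cG$ for some $c$, so $\R(\widehat C)\subseteq\R(G)$. The formula follows. \qed

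\begin{example}\label{ex3}\rm
On $\ell^2$ let $A=\operatorname{diag}(n^{-2})$ and $B=I$, so that $G=A$. The projections onto $\ker A^*$ and $\ker B$ vanish, so (\ref{tian}) is vacuous. Yet $AX\succcurlyeq I$ has no solution. In the other direction, $f=(n^{-2})_{n\ge1}$ is not in $\R(A)$, so the matrix criterion \cite[Corollary 3.8(a)]{T} would declare $AX\succcurlyeq ff^*$ infeasible. It is feasible, with least norm $\|A^{-1/2}f\|^2=\pi^2/6$.
\end{example}

\section{Joint inertias of $A_jXB_j+(A_jXB_j)^*-C_j$, $j=1,2$}

In this section $A_j\in\C^{m_j\times p}$, $B_j\in\C^{q\times m_j}$ and $C_j\in\C^{m_j}_{\rm H}$ are arbitrary, and
$$\phi_j(X)=A_jXB_j+(A_jXB_j)^*-C_j,\qquad X\in\C^{p\times q}.$$
Define
\begin{gather*}
M(s,t)=\begin{bmatrix}-C_1&0&sB_1^*&tA_1\\0&-C_2&-tB_2^*&sA_2\\sB_1&-tB_2&0&0\\tA_1^*&sA_2^*&0&0\end{bmatrix},\qquad
\beta=\min_{t>0}i_+(M(1,t)),\\
\alpha_j=\min\left\{i_+\begin{bmatrix}-C_j&A_j\\A_j^*&0\end{bmatrix},\ i_+\begin{bmatrix}-C_j&B_j^*\\B_j&0\end{bmatrix}\right\}.
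\end{gather*}
The number $\alpha_j$ is the maximum of $i_+(\phi_j(X))$ found in \cite{LT}. The theorem says that $\beta$ accounts for all interaction between the two functions.

\begin{theorem}\label{pair}
For integers $d_1,d_2\ge0$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] Some $X\in\C^{p\times q}$ satisfies $i_+(\phi_1(X))\ge d_1$ and $i_+(\phi_2(X))\ge d_2$.
\item[\rm(ii)] $d_1\le\alpha_1$, $d_2\le\alpha_2$ and $d_1+d_2\le\beta$.
\end{enumerate}
In particular,
$$\max_X\,[\,i_+(\phi_1(X))+i_+(\phi_2(X))\,]=\min\{\alpha_1+\alpha_2,\ \beta\},$$
and if $\phi_2(X)\succ0$ is feasible, then
$$\max_{\phi_2(X)\succ0}i_+(\phi_1(X))=\min\{\alpha_1,\ \beta-m_2\}.$$
\end{theorem}

\pf For $v_1=(x_1,y)\in\C^{m_1}\oplus\C^q$ and $v_2=(x_2,z)\in\C^{m_2}\oplus\C^p$, put
\begin{align*}
h_1(v_1)&=-x_1^*C_1x_1+2\operatorname{Re}y^*B_1x_1,&\pi_1v_1&=(A_1^*x_1,\ y)\in\C^p\oplus\C^q,\\
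h_2(v_2)&=-x_2^*C_2x_2+2\operatorname{Re}z^*A_2^*x_2,&\pi_2v_2&=(z,\ -B_2x_2)\in\C^p\oplus\C^q.
\end{align*}
The quadratic form of $M(1,t)$ at $(x_1,x_2,y,z)$ is
\begin{equation}\label{form}
h_1(v_1)+h_2(v_2)+2t\operatorname{Re}\langle\pi_1v_1,\pi_2v_2\rangle.
\end{equation}
For $X\in\C^{p\times q}$ let $\Gamma_X=\{(u,X^*u):u\in\C^p\}$, so that $\Gamma_X^\perp=\{(Xw,-w):w\in\C^q\}$. The subspace $\pi_1^{-1}\Gamma_X$ is given by $y=X^*A_1^*x_1$, and $\pi_2^{-1}\Gamma_X^\perp$ is given by $z=XB_2x_2$. On these subspaces,
\begin{equation}\label{graph}
h_1(v_1)=x_1^*\phi_1(X)x_1,\qquad h_2(v_2)=x_2^*\phi_2(X)x_2,\qquad\langle\pi_1v_1,\pi_2v_2\rangle=0.
\end{equation}

\emph{Necessity.} By (\ref{form}) and (\ref{graph}), $\phi_1(X)\oplus\phi_2(X)$ is a restriction of the form of $M(1,t)$. Likewise, $\phi_j(X)$ is the restriction of the two bordered matrices in $\alpha_j$ to the vectors $(x,XB_jx)$ and $(x,X^*A_j^*x)$, respectively. So (i) implies (ii).

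\emph{Sufficiency.} Assume (ii). We proceed in three steps.

\emph{Step 1: normalization.} For $s,t>0$, the matrix $M(s,t)$ is congruent to $M(1,t/s)$. Each of $M(1,0)$ and $M(0,1)$ is congruent to the direct sum of a bordered matrix from $\alpha_1$ and one from $\alpha_2$. Thus $i_+(M(s,1-s))\ge d_1+d_2$ on all of $[0,1]$. By Lemma \ref{in}(d), condition (ii) survives small perturbations of the data. Replace $(A_j,B_j,C_j,d_j)$, $j=1,2$, by
$$
\left(\begin{bmatrix}A_1\\\varepsilon I_p\end{bmatrix},\ [\,B_1,\,0\,],\ C_1\oplus(-I_p),\ d_1+p\right),\quad
\left(\begin{bmatrix}A_2\\0\end{bmatrix},\ [\,B_2,\,\varepsilon I_q\,],\ C_2\oplus(-I_q),\ d_2+q\right).
$$
For $\varepsilon=0$, the matrices in (ii) only acquire direct summands $I_p$, $I_q$ or $I_{p+q}$. So (ii) holds for the new data when $\varepsilon>0$ is small. The old $\phi_1$ and $\phi_2$ are principal submatrices of the new ones, with $p$ and $q$ rows removed. Hence (i) for the new data implies (i) for the old.

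We may therefore assume that $r(A_1)=p$ and $r(B_2)=q$. Replacing $C_j$ by $C_j+\delta I$ for small $\delta>0$, which only decreases $\phi_j$, we may also assume that $C_1|_{\ker A_1^*}$ and $C_2|_{\ker B_2}$ are nondegenerate. Let $\kappa_1$ and $\kappa_2$ be the negative indices of these two restrictions.

\emph{Step 2: reduction to $\C^{p+q}$.} Each $\pi_j$ is now surjective, and $h_j$ is nondegenerate on $\ker\pi_j$, with positive index $\kappa_j$. By Lemma \ref{in}(b), $\pi_j$ maps the $h_j$-orthogonal complement of $\ker\pi_j$ bijectively onto $\C^{p+q}$. Let $H_j\in\C^{p+q}_{\rm H}$ be the form that $h_j$ induces through this bijection. Then (\ref{graph}) and (\ref{form}) give
\begin{gather}
i_+(\phi_1(X))=\kappa_1+i_+(H_1|_{\Gamma_X}),\qquad i_+(\phi_2(X))=\kappa_2+i_+(H_2|_{\Gamma_X^\perp}),\label{red}\\
i_+(M(1,t))=\kappa_1+\kappa_2+i_+\begin{bmatrix}H_1&tI\\tI&H_2\end{bmatrix}.\label{red2}
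\end{gather}
By Lemma \ref{in}(b) and (c),
$$\alpha_1=\kappa_1+\min\{p,\ i_+(H_1)\},\qquad\alpha_2=\kappa_2+\min\{q,\ i_+(H_2)\}.$$
Put $e_j=\max\{0,d_j-\kappa_j\}$. Then $e_1\le p$, $e_2\le q$ and $e_j\le i_+(H_j)$. The block matrix in (\ref{red2}) has at least $e_1+e_2$ positive eigenvalues. This follows from $d_1+d_2\le\beta$ if both $e_j$ are positive, and from its diagonal blocks otherwise.

\emph{Step 3: construction of $X$.} Take $S_1\perp S_2$ from Lemma \ref{orth}. Since $e_1\le p\le p+q-e_2$, there is a $p$-dimensional subspace $\Gamma$ with $S_1\subseteq\Gamma\subseteq S_2^\perp$. It satisfies
$$i_+(H_1|_\Gamma)\ge e_1,\qquad i_+(H_2|_{\Gamma^\perp})\ge e_2.$$
Both conditions are open in the Grassmannian of $p$-dimensional subspaces, in which the graphs $\Gamma_X$ are dense. So they hold for some $\Gamma_X$, and (\ref{red}) gives (i). \qed

Passing from a subspace to a nearby graph, as in Step 3, is a device from the elimination lemma with inertia constraints \cite{He,Sc}.

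The number $\beta$ can be found by a finite computation. The rank of the pencil $M(1,t)$ is maximal outside a finite set $F\subset(0,\infty)$. Its positive index is constant between consecutive points of $F$ and is lower semicontinuous. Hence the minimum is attained on $F\cup\{1\}$.

Lemma \ref{in}(c), with $d_j=m_j-k_j$, restates the theorem in terms of kernels.

\begin{corollary}\label{kernel}
For $t>0$ let
$$\mathcal N_t=\{(x_1,x_2):\ B_1x_1=tB_2x_2,\ \ tA_1^*x_1=-A_2^*x_2\}.$$
\begin{enumerate}
\item[\rm(a)] Let $0\le k_j\le m_j$. There is an $X$ for which $\phi_j(X)$ has at most $k_j$ nonpositive eigenvalues, $j=1,2$, if and only if, for $j=1,2$ and all $t>0$,
$$\nu(C_j|_{\ker A_j^*})\le k_j,\qquad\nu(C_j|_{\ker B_j})\le k_j,\qquad\nu((C_1\oplus C_2)|_{\mathcal N_t})\le k_1+k_2.$$
\item[\rm(b)] The inequalities $\phi_1(X)\succ0$ and $\phi_2(X)\succ0$ have a common solution if and only if each $C_j$ is negative definite on $\ker A_j^*$ and on $\ker B_j$, and $C_1\oplus C_2$ is negative definite on every $\mathcal N_t$.
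\end{enumerate}
\end{corollary}

\begin{example}\rm
Let $T\in\C^{n\times n}$, and take $A_1=B_1=B_2=I$, $A_2=T$ and $C_1=C_2=0$. Then $\alpha_1=n$, $\alpha_2=r(T)$ and $\mathcal N_t\cong\ker(T^*+t^2I)$. Hence
$$\max_X\,[\,i_+(X+X^*)+i_+(TX+X^*T^*)\,]=2n-\max_{\lambda\le0}\dim\ker(T-\lambda I).$$
The case of the value $2n$ is a theorem of Ballantine and Johnson \cite{BJ}: $T$ is a product of two matrices with positive definite Hermitian parts exactly when it has no eigenvalue in $(-\infty,0]$.
\end{example}

\section{Norms and singular values of solutions of $AXB+(AXB)^*\succcurlyeq C$}

Let $\phi$ be as in (\ref{phi}), and put $N(t)=tAA^*+t^{-1}B^*B$ for $t>0$.

\begin{theorem}\label{ball}
Let $A$, $B$ and $C=C^*$ be operators, and let $\gamma\ge0$. Then
\begin{equation}\label{minmax}
\min_{\|X\|\le\gamma}i_-(\phi(X))=\sup_{t>0}\,i_-(\gamma N(t)-C).
\end{equation}
In particular, the following statements are equivalent.
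\begin{enumerate}
\item[\rm(i)] $AXB+(AXB)^*\succcurlyeq C$ has a solution with $\|X\|\le\gamma$.
\item[\rm(ii)] $C\preccurlyeq\gamma(tAA^*+t^{-1}B^*B)$ for all $t>0$.
\item[\rm(iii)] $\langle Cx,x\rangle\le2\gamma\|A^*x\|\,\|Bx\|$ for all $x\in\mathcal H$.
\end{enumerate}
\end{theorem}

\pf If $\|X\|\le\gamma$, then
$$2\operatorname{Re}\langle XBx,A^*x\rangle\le2\gamma\|A^*x\|\,\|Bx\|\le\gamma\langle N(t)x,x\rangle.$$
So $\phi(X)\preccurlyeq\gamma N(t)-C$, which proves ``$\ge$'' in (\ref{minmax}). For the converse, let $k$ be the right-hand side. We may assume that it is finite.

Consider first the matrix case. For $\varepsilon>0$ we apply Corollary \ref{kernel}(a), with $k_1=k$ and $k_2=0$, to
$$\phi_1(X)=\phi(X)+\varepsilon I,\qquad\phi_2(X)=\begin{bmatrix}(\gamma+\varepsilon)I_p&X\\X^*&(\gamma+\varepsilon)I_q\end{bmatrix}.$$
Here $C_1=C-\varepsilon I$, $A_2^*=[\,I_p,\,0\,]$, $B_2=[\,0,\,I_q\,]$ and $C_2=-(\gamma+\varepsilon)I$. The two conditions on $C_2$ hold because $C_2\prec0$.

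If $C$ were positive definite on a $(k+1)$-dimensional subspace of $\ker A^*$, then $\gamma N(t)-C$ would be negative definite there for large $t$. Hence $\nu(C_1|_{\ker A^*})\le k$. Taking $t$ small gives $\nu(C_1|_{\ker B})\le k$ in the same way.

Finally, $\mathcal N_t$ consists of the vectors $(x,\,-tA^*x,\,t^{-1}Bx)$. In the coordinate $x$, the restriction of $C_1\oplus C_2$ is
$$C-\varepsilon I-(\gamma+\varepsilon)N(t^2)\prec C-\gamma N(t^2),$$
so it has at most $k$ nonnegative eigenvalues. The corollary gives $X_\varepsilon$ with $\|X_\varepsilon\|<\gamma+\varepsilon$ and $i_-(\phi(X_\varepsilon)+\varepsilon I)\le k$. Any limit point $X$ as $\varepsilon\to0$ satisfies $\|X\|\le\gamma$ and $i_-(\phi(X))\le k$.

In the general case, for a finite-dimensional subspace $\mathcal E\subseteq\mathcal H$ put
$$\Omega_{\mathcal E}=\{X:\ \|X\|\le\gamma,\ i_-(\phi(X)|_{\mathcal E})\le k\}.$$
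This set is nonempty. Indeed, apply the matrix case to $C|_{\mathcal E}$ and the maps $A^*:\mathcal E\to A^*\mathcal E$ and $B:\mathcal E\to B\mathcal E$, and extend the resulting $X:B\mathcal E\to A^*\mathcal E$ by zero. The sets $\Omega_{\mathcal E}$ are compact in the weak operator topology and decrease as $\mathcal E$ grows. So they have a common point $X$, and $i_-(\phi(X))\le k$. This proves (\ref{minmax}).

The value zero in (\ref{minmax}) gives (i)$\Leftrightarrow$(ii). Taking the infimum over $t$ at each fixed $x$ gives (ii)$\Leftrightarrow$(iii). \qed

Taking $B=I$ settles Problem (i) for the third inequality in (\ref{three}). The strict inequality has a solution in the ball exactly when (ii) holds for $C+\varepsilon I$ with some $\varepsilon>0$. The equivalence (i)$\Leftrightarrow$(ii) alone can also be derived from the operator Fej\'er--Riesz theorem \cite{RR}, applied on a half-line to $\gamma t^2AA^*-tC+\gamma B^*B$. The two results below need all values of the index.

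\begin{corollary}\label{eig}
In the matrix case, for $\gamma\ge0$ and $1\le j\le m$,
$$\{\lambda_j(\phi(X)):\|X\|\le\gamma\}=\Bigl[\ \sup_{t>0}\lambda_j(-\gamma N(t)-C),\ \ \inf_{t>0}\lambda_j(\gamma N(t)-C)\ \Bigr].$$
\end{corollary}

\pf We have $\lambda_j(H)\ge\mu$ if and only if $i_-(H-\mu I)\le m-j$. So (\ref{minmax}), applied to $C+\mu I$, gives the right endpoint. The left endpoint follows by applying this result to $-\phi(-X)$ and the index $m+1-j$. The set is an interval because the ball is connected. \qed

For the right endpoint, $j=1$ is Petersen's lemma \cite{Pe}, and $j=m$ is the projection lemma with a norm bound.

We now turn to the singular values of the solutions themselves.

\begin{lemma}\label{low}
In the matrix case, suppose that $\phi(Y)\succcurlyeq0$ is feasible and $i_+(C)\le k<\min\{p,q\}$. Then it has solutions with $s_{k+1}(Y)$ arbitrarily small.
\end{lemma}

\pf Take a solution $Y_0$ and replace it by $A^\dag AY_0BB^\dag$. Let $Y_0=Y_1Y_2$ be a full-rank factorization with inner dimension $r$. We may assume $r>k$. The matrices $a=AY_1$ and $b=B^*Y_2^*$ have full column rank $r$, and $ab^*+ba^*-C=ZZ^*$ for some $Z$. Choose $F\in\C^{m\times k}$ with $C\preccurlyeq FF^*$. Then
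$$(a+b)(a+b)^*\preccurlyeq(a-b)(a-b)^*+2FF^*+2ZZ^*.$$
By Lemma \ref{op}(a),
$$a+b=(a-b)W_1+\sqrt2\,FW_2+\sqrt2\,ZW_3,\qquad W_1^*W_1+W_2^*W_2+W_3^*W_3\preccurlyeq I_r.$$
Choose $E\in\C^{r\times(r-k)}$ with orthonormal columns and $W_2E=0$. Put $U=(I-W_1)E$, $V=(I+W_1)E$ and $L=\sqrt2\,W_3E$. Then
\begin{equation}\label{UV}
aU+bV=ZL,\qquad V^*U+U^*V=2E^*(I-W_1^*W_1)E\succcurlyeq L^*L.
\end{equation}
If $Ue=0$, then (\ref{UV}) gives $Le=0$, and hence $Ve=0$ because $b$ is injective. Since $U+V=2E$, this forces $e=0$. So $U$ is injective, and by the same argument so is $V$. Thus $r(UV^*)=r-k$.

For $\delta>0$, the matrix $T=\delta I+V^*U$ satisfies $T+T^*\succ L^*L$, so it is invertible. Put
$$D_\delta=I-UT^{-1}V^*=(I+\delta^{-1}UV^*)^{-1},\qquad Y_\delta=Y_1D_\delta Y_2,\qquad J=aUT^{-1}.$$
Using $bV=ZL-JT$, we obtain
\begin{align*}
\phi(Y_\delta)&=ZZ^*-J(bV)^*-(bV)J^*\\
&=(Z-JL^*)(Z-JL^*)^*+J(T+T^*-L^*L)J^*\succcurlyeq0.
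\end{align*}
As $\delta\to0$, we have $s_{k+1}(D_\delta)=1/s_{r-k}(I+\delta^{-1}UV^*)\to0$. Hence $s_{k+1}(Y_\delta)\to0$. \qed

\begin{theorem}\label{sing}
In the matrix case, suppose that $AXB+(AXB)^*\succcurlyeq C$ is feasible. Then, for $0\le k<\min\{p,q\}$,
$$\inf_{\phi(X)\succcurlyeq0}s_{k+1}(X)=\inf\{\gamma\ge0:\ i_-(\gamma N(t)-C)\le k\ \text{ for all }t>0\}.$$
\end{theorem}

\pf Let $\phi(X)\succcurlyeq0$ and $\gamma=s_{k+1}(X)$. On a subspace of codimension at most $k$ we have $\|XBx\|\le\gamma\|Bx\|$, and hence $C\preccurlyeq\gamma N(t)$ there. This proves ``$\ge$''.

Conversely, let $\gamma$ belong to the set on the right. Theorem \ref{ball} gives $X_1$ with $\|X_1\|\le\gamma$ such that $C'=-\phi(X_1)$ has $i_+(C')\le k$. Now $\phi(X_1+Y)\succcurlyeq0$ is the feasible inequality $AYB+(AYB)^*\succcurlyeq C'$. By Lemma \ref{low} it has solutions with $s_{k+1}(Y)$ arbitrarily small. Since $s_{k+1}(X_1+Y)\le\gamma+s_{k+1}(Y)$, this proves ``$\le$''. \qed

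Thus, up to an infimum, allowing $k$ singular values of $X$ to exceed $\gamma$ is equivalent to allowing $\phi(X)$ to have $k$ negative eigenvalues on the ball of radius $\gamma$. The statement is analogous to the Adamjan--Arov--Krein theorem for Hankel operators \cite{AAK}.

The infimum need not be attained. With the standard basis of $\C^3$, take $A=[\,e_1,\,e_3\,]$, $B^*=[\,e_1,\,e_2\,]$ and $C=e_1(e_2-e_3)^*+(e_2-e_3)e_1^*$. The solutions are the matrices $\begin{bmatrix}\tau&1\\-1&0\end{bmatrix}$ with $\operatorname{Re}\tau\ge0$. On them $s_2$ is positive and has infimum zero.

\section{Concluding remarks}

Theorems \ref{first} and \ref{ball} extend the feasibility criteria of \cite{T} to all bounded operators and give the least norm of a solution. We have not extended the parametrization of all solutions given there.

For two general inequalities, Corollary \ref{kernel}(b) settles strict feasibility. With ``semi-definite'' in place of ``definite'', it characterizes when $\phi_j(X)\succ-\varepsilon I$, $j=1,2$, is solvable for every $\varepsilon>0$. We obtain an exact non-strict criterion for a pair only when the second inequality is a norm bound.

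Corollary \ref{kernel}(b) shows that strict infeasibility of a pair always has a witness made of vectors $x_j$, not all zero, with
$$\sum_jB_jx_jx_j^*A_j=0,\qquad\sum_jx_j^*C_jx_j\ge0.$$
This fails for three inequalities. For $X\in\C^{2\times2}$ let $b_1=e_1$ and $b_2=(e_1+e_2)/\sqrt2$, and consider
$$\operatorname{Re}e_1^*Xb_1>0.95,\qquad\operatorname{Re}e_2^*Xb_2>0.95,\qquad\begin{bmatrix}I&X\\X^*&I\end{bmatrix}\succ0.$$
Any two of these are compatible. All three are not, since $b_1e_1^*+b_2e_2^*$ has trace norm $\sqrt{2+\sqrt2}<1.9$. In a witness, $|x_1|^2b_1e_1^*+|x_2|^2b_2e_2^*$ would have rank at most one. Then $x_1=0$ or $x_2=0$, and the witness would refute a compatible pair. So the criterion by single vectors stops at two inequalities.

\begin{thebibliography}{99}\small
\bibitem{AAK} V.M. Adamjan, D.Z. Arov, M.G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, Math. USSR Sb. 15 (1971) 31--73.
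\bibitem{An} T. Ando, Topics on Operator Inequalities, Hokkaido University, Sapporo, 1978.
\bibitem{BJ} C.S. Ballantine, C.R. Johnson, Accretive matrix products, Linear Multilinear Algebra 3 (1975) 169--185.
\bibitem{Do} R.G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413--415.
\bibitem{FF} C. Foias, A.E. Frazho, The Commutant Lifting Approach to Interpolation Problems, Birkh\"auser, 1990.
\bibitem{GA} P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, Int. J. Robust Nonlinear Control 4 (1994) 421--448.
\bibitem{He} A. Helmersson, IQC synthesis based on inertia constraints, Proc. 14th IFAC World Congress, 1999.
\bibitem{IS} T. Iwasaki, R.E. Skelton, All controllers for the general $H_\infty$ control problem, Automatica 30 (1994) 1307--1317.
\bibitem{LS} C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008) 3013--3023; arXiv:0706.1536.
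\bibitem{LT} Y. Liu, Y. Tian, Max-min problems on the ranks and inertias of the matrix expressions $A-BXC\pm(BXC)^*$ with applications, J. Optim. Theory Appl. 148 (2011) 593--622.
\bibitem{Ma} M.M. Malamud, Operator holes and extensions of sectorial operators and dual pairs of contractions, Math. Nachr. 279 (2006) 625--655.
\bibitem{Me} T.J. Meijer, T. Holicki, S. van den Eijnden, C.W. Scherer, W.P.M.H. Heemels, The non-strict projection lemma, IEEE Trans. Automat. Control 69 (2024).
\bibitem{Pe} I.R. Petersen, A stabilization algorithm for a class of uncertain linear systems, Systems Control Lett. 8 (1987) 351--357.
\bibitem{PW} W. Pusz, S.L. Woronowicz, Functional calculus for sesquilinear forms and the purification map, Rep. Math. Phys. 8 (1975) 159--170.
\bibitem{RR} M. Rosenblum, J. Rovnyak, Hardy Classes and Operator Theory, Oxford University Press, 1985.
\bibitem{Sc} C.W. Scherer, LPV control and full block multipliers, Automatica 37 (2001) 361--375.
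\bibitem{T} Y. Tian, How to solve three fundamental linear matrix inequalities in the L\"owner partial ordering, arXiv:1301.6752 (2013).
\bibitem{TV} Y. Tian, D. von Rosen, General solutions to some matrix inequalities in L\"owner partial ordering, Report 2008:4, Centre of Biostochastics, Swedish University of Agricultural Sciences.
\bibitem{Wo} H.J. Woerdeman, The higher rank numerical range is convex, Linear Multilinear Algebra 56 (2008) 65--67.
\end{thebibliography}

\end{document}
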